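# Exploring Invertible Stochastic Environments In A Nearly Linear Number Of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Thrun (1992) proved that counter-based exploration needs polynomially many steps in deterministic environments, and left the stochastic case open. The general bounds obtained since then multiply the size of the environment by a measure of its long-range distances, such as the diameter. This paper shows that the second factor can be removed whenever the environment is locally invertible.

Consider a finite environment with $n$ states and at most $d$ actions per state, in which all states are mutually reachable. We call it *$r$-invertible* if every possible transition can be reproduced, and also undone, in at most $r$ expected steps. The agent is not told how to do either. We describe a rule which, given $n$, $d$ and $r$, learns $(1+\varepsilon)$-optimal policies for all goals in $\tilde O(ndr^3/\varepsilon^2)$ steps with high probability. It uses a single trajectory and no resets. The same data yield an $\varepsilon$-optimal policy for any fixed reward function with values in $[0,1]$, under the normalized discounted or the average criterion.

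For learning all goals we prove a matching lower bound $\Omega(ndr^3/\varepsilon^2)$, valid when $n\ge 2r^3$ and $d$, $r$, $1/\varepsilon$ exceed absolute constants. All bounds count actions. The computation is polynomial.

Keywords: reinforcement learning, exploration, counter-based exploration, invertibility, selective attention, sample complexity.

## 1 Introduction

An agent in an unknown environment spends its actions on two things. It tries actions whose effects it does not know yet, and it moves to the places where such actions remain. The first expense is proportional to the number of state-action pairs. The second appears to be much larger, since every experiment may require crossing the whole state space.

Thrun (1992) showed that counters keep the total polynomial in deterministic environments. His bounds are at least quadratic in the number of states, but his experiments suggest something better. In a maze of about 4 500 states, counters found the goal in about 4 700 steps, and in about 4 800 steps with 10% noise. He also remarked that the environments in which Whitehead (1991) proved random exploration to be exponential are invertible, so that an agent knowing the inverse actions could use depth-first search.

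These observations lead to the question studied here. Is there a counterpart of depth-first search for *stochastic* environments, in which undoing a step takes a feedback policy that the agent has yet to learn? We show that there is. Up to logarithms, its cost per state-action pair depends only on the accuracy and on how long it takes to reproduce or undo one transition. Nothing is assumed about the diameter, mixing times, the number of successors of an action, or the growth of neighborhoods.

Section 2 states the results and Section 3 relates them to earlier work. Sections 4 and 5 give the notation and the exploration rule, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 The role of invertibility in active learning

Let $D(s,x)$ be the least expected number of steps from state $s$ to state $x$, for a controller that knows the environment. As in (Thrun, 1992), an environment is *ergodic* if all these numbers are finite; the current term is *communicating*. Their maximum $D$ is the diameter. We call $s\to s'$ a *transition* if some action leads from $s$ to $s'$ with positive probability.

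**Definition.** Let $r\ge1$. A finite ergodic environment is *$r$-invertible* if $D(s,s')\le r$ and $D(s',s)\le r$ for every transition $s\to s'$.

Every finite ergodic environment is $r$-invertible for some $r$, and often $r$ is far smaller than $D$.

- Deterministic ergodic environments in which each action has an inverse, such as Whitehead's, have $r=1$.
- Suppose a robot moves on a connected undirected graph and has an action for each neighbor. With probability at most $q<1/2$ an action fails, and the robot stays or moves to an arbitrary neighbor. Heading for a target reduces the graph distance by at least $1-2q$ per step in expectation, so $r=1/(1-2q)$ suffices. For Thrun's noisy maze this gives $r=1.25$, whatever the size of the maze.
- If every transition can be undone in $r_0$ expected steps, and all nonzero probabilities are at least $p$, then repeated attempts show that $r=(1+r_0)/p$ suffices.

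Depth-first search does not carry over directly. An undo takes several steps, each of which may go wrong, and until the agent has learned to undo it can drift arbitrarily far. Counters tolerate such accidents, but their usual analysis charges each step to the increase of a counter. Since counters may climb to $D$, this gives $ndD$ at best.

In the following theorems the environment has $n$ states and at most $d$ actions per state. The agent knows $n$ and $d$, observes its state, and has no action model and no reset. Let $0<\varepsilon,\delta\le1$.

**Theorem 1 (Complexity of the first trial):** *There is an exploration rule, not given $r$, which in every $r$-invertible environment executes every state-action pair within $O(ndr^3\log^9(2ndr/\delta))$ steps, with probability at least $1-\delta$. In particular it finds any goal state within this time.*

A policy $\pi_g$ is *$(1+\varepsilon)$-optimal for the goal $g$* if, from every state $s$, it reaches $g$ in at most $(1+\varepsilon)D(s,g)$ expected steps. The *normalized return* is $(1-\gamma)E\sum_t\gamma^tR(s_t,a_t)$ for $\gamma<1$, and the long-run average reward for $\gamma=1$.

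**Theorem 2 (Complexity of reinforcement learning):** *Let $L=\log(2ndr/(\varepsilon\delta))$. There is a deterministic rule, given $r$, $\varepsilon$ and $\delta$, for which the following holds in every $r$-invertible environment with probability at least $1-\delta$. The rule stops after*

$$O\left(ndr^3\left(\frac{L}{\varepsilon^2}+L^9\right)\right)$$

*steps, and its data yield*

*(a) a $(1+\varepsilon)$-optimal policy for every goal simultaneously;*

*(b) a policy whose normalized return is within $\varepsilon$ of optimal from every state, for any one reward function $R$ with values in $[0,1]$ and any one $\gamma\in[0,1]$. These are fixed independently of the trajectory and may be revealed afterwards.*

Roughly, a factor $r^2/\varepsilon^2$ is the number of samples needed to judge an action, and a factor $r$ is the price of each sample. Both are necessary.

**Theorem 3 (Lower bound):** *There are absolute constants $c,C>0$ with the following property. Let $d,r,1/\varepsilon\ge C$ and $n\ge2r^3$. Suppose that in every $r$-invertible environment with at most $n$ states and $d$ actions, a possibly randomized rule outputs $(1+\varepsilon)$-optimal deterministic stationary policies for all goals within $N$ steps, with probability at least $1/2$. Then $N\ge c\,ndr^3/\varepsilon^2$.*

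In this range, learning to reach all goals therefore has complexity $\tilde\Theta(ndr^3/\varepsilon^2)$.

## 3 The complexity scene

**Deterministic environments.** Koenig and Simmons (1993) sharpened the polynomial bounds using counters that estimate distances, in the manner of real-time search (Korf, 1990). Our counters are of this kind.

**Bounds involving the diameter.** Polynomial guarantees for stochastic environments were given by (Kearns and Singh, 2002), (Brafman and Tennenholtz, 2002) and (Jaksch *et al.*, 2010). Tarbouriech *et al.* (2021) execute every state-action pair within $\tilde O(D^{3/2}n^2d)$ steps. Tuynman *et al.* (2024) find an $\varepsilon$-optimal average-reward policy from one trajectory in $\tilde O(ndD^2/\varepsilon^2+n^2dD^3)$ steps. Learning many goals with a reset action is studied in (Cai *et al.*, 2022), with bounds that grow with the distance to the goals.

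**Bounds involving local quantities.** The closest notion to $r$ is the *local diameter* of Bourel *et al.* (2020), the largest travel time between two successors of a state. It is at most $2r$. It enters their regret bound, which retains a term of order $D\sqrt t$ after $t$ steps. Zamir *et al.* (2026) obtain a leading regret term governed by local variances. Their additive term is at least $nd$ times the span of the optimal bias. Both $D$ and this span can be of order $n$ when $r=1$. We know of no earlier bound that is nearly linear in $nd$ for all environments with bounded $r$.

**Borrowed techniques.** Several parts of our rule have known origins.

- Declaring a state known after a fixed number of trials is due to Kearns and Singh (2002).
- Switching between two behaviors with hysteresis is the selective attention of (Thrun and Möller, 1992), (Thrun, 1992).
- Our counter update extends the reference-advantage decomposition (Zhang *et al.*, 2020), (Chen *et al.*, 2021) to all dyadic time scales, arranged as in binary-tree counting (Dwork *et al.*, 2010). Its estimator is a variant of the median of means.
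- Lemma 5 uses the absorbing-state device of Agarwal *et al.* (2020).
- Lemma 4 uses the packing argument for nearest-neighbor tours (Rosenkrantz *et al.*, 1977).
- The last step of the lower bound is the usual bandit argument (Auer *et al.*, 2002).

## 4 Environments and notation

For a state-action pair $e=(s,a)$, let $P_e$ be the distribution of the next state, and let $P_ef$ be the expectation of a function $f$ under it. Learned policies are maps from states to actions.

A function $f$ on states is *consistent* if $f(s)\le1+P_{s,a}f$ for all pairs $(s,a)$. For example, $D(\cdot,z)$ is consistent for every $z$. The function $f$ is *$b$-smooth* if $|f(s)-f(s')|\le b$ for every transition $s\to s'$.

Let $T$ be the least power of two that is at least $(C_0ndr/(\varepsilon\delta))^4$, where $C_0$ is a sufficiently large absolute constant. Put

$$\ell=20\log_2T,\qquad m=\lceil1152\,r^2\ell/\varepsilon^2\rceil,\qquad\theta_0=11r^2\ell,$$

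and let $H$ be the least power of two that is at least $200r^2\ell$. Thus $\ell=O(L)$ and $\theta_0\le H\le T$.

A state is *known* once each of its actions has been executed $m$ times. We write $\hat P_e$ for the empirical distribution of the first $m$ outcomes of $e$.

## 5 The exploration technique

The rule has two modes. In *search* mode it follows counters, which are never raised above $2H$. In *travel* mode it crosses explored regions without raising any counter.

### 5.1 Counter-based search with a ceiling

The index $t=0,1,\dots$ counts search steps only. Each pair has a value $Q_t(s,a)$, initially 0. The *counter* of a state is $F_t(s)=\min_aQ_t(s,a)$. Search step $t$ executes a pair $e_t=(s_t,a_t)$ and leads to $s'_t$. We abbreviate $P_{e_t}$ to $P_t$.

If $s_t$ is not known, the agent executes an action tried fewer than $m$ times and leaves $Q$ unchanged. We call this a *sampling step*. Otherwise it executes an action minimizing $Q_t(s_t,\cdot)$ and sets

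$$Q_{t+1}(e_t)=\min\{2H,\ \max\{Q_t(e_t),\,1+B_t\}\},\tag{1}$$

where $B_t$ is the estimate of $P_tF_t$ defined next. Counters never decrease, and they are 0 at states that are not known.

### 5.2 Estimating the expected counter

Let $t_j=2^j\lfloor t/2^j\rfloor$. For a dyadic interval $I=[u,v)$, write $W_I=F_v-F_u\ge0$. Then $F_t$ is the sum of $W_I$ over the nonempty intervals $I=[t_{j+1},t_j)$, $j\ge0$. We say that step $t$ *uses* these intervals.

For each of them, consider the $N$ search steps in $[t_j,t)$ that executed $e_t$, and evaluate $W_I$ at their outcomes. Deal these numbers in turn into $\kappa=1040\ell$ piles. Add up the first $h=\lfloor N/\kappa\rfloor$ numbers of each pile and divide by $h+1$. The $(\kappa/26)$-th smallest of the results is the estimate of $P_tW_I$. The sum of these estimates is $B_t$.

Thus each increment of the counters is evaluated only on outcomes drawn after the increment was fixed.

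### 5.3 Planning from recorded outcomes

A *task* consists of costs $c(s,a)\in[0,1]$, a factor $\gamma\in[0,1]$, and possibly a goal $g$. The *goal task* for $g$ has $c\equiv1$ and $\gamma=1$. For $\theta\ge0$ and a set $K$ of states, let $V_{\theta,K}$ be the pointwise largest function satisfying

$$V\le\theta,\qquad V(g)\le0\ \text{ if there is a goal},\qquad V(s)\le c(s,a)+\gamma\hat P_{s,a}V\quad(s\in K,\text{ all }a).\tag{2}$$

It exists and is nonnegative, because 0 is a solution and the pointwise supremum of solutions is a solution. It can be computed by linear programming. By maximality, at each non-goal $s\in K$ it equals $\min\{\theta,\min_a(c(s,a)+\gamma\hat P_{s,a}V)\}$. A *greedy* action attains the inner minimum. We write $V_\theta$ when $K$ is the whole state space.

A *hop to $x$* takes greedy actions for $V_{\theta_0,K}$ until $x$ is reached. Here the task is the goal task for $x$, and $K$ is the set of known states.

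### 5.4 Combining search and travel with selective attention

A state is *live* if its counter is below $H$. The agent maintains a tree on the visited states, in which each state is joined to the state from which it was first entered.

**Exploration rule:**

1. Perform search steps until the counter of the current state equals $2H$. These steps form a *run*. The *tail* of the run begins with the last step taken from a state that was live at that moment.
2. If no visited state is live, stop.
3. Form a route that retraces the tail backwards to its first state, and from there follows the tree to a nearest live state. Hop to the successive states of this route. As soon as the agent is in any live state, even in the middle of a hop, go to 1.

Search starts below $H$ and ends only at $2H$, and this gap makes switches rare. Travel takes place only at counters of at least $H$, which certify that all unknown states are far away.

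## 6 Limitations and discussion

**Irreversible transitions.** The parameter $r$ is a maximum over all transitions. One cliff or one reset action can make it comparable to $D$, and then bounds based on the diameter may be better. Theorem 2 also needs a valid value of $r$ as input.

**Real-time action selection.** A search step takes $O(d+\ell^2)$ arithmetic operations, if pile sums and changes of counters are stored with time stamps. Travel requires a tree search for each route and a linear program for each hop. It is polynomial, but it does not meet Thrun's requirement that the time per action be independent of $n$.

**Optimality.** The lower bound concerns part (a) of Theorem 2. For Theorem 1, the factor $nd$ is clearly necessary, but we do not know the best exponent of $r$. The constants and the power of the logarithm are not optimized, and we report no experiments.

**Costs during learning.** We count actions and do not bound the reward lost while learning. We leave open whether regret of order $\mathrm{poly}(r)\sqrt{ndt}$, up to logarithms, is attainable for all $t$.

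## 7 Conclusion

In an $r$-invertible environment, near-optimal policies for all goals can be learned with $\tilde O(r^3/\varepsilon^2)$ steps per state-action pair, however large the diameter is. In the range of Theorem 3 no rule does better, apart from logarithms. For constant $r$, which covers both Whitehead's invertible tasks and Thrun's noisy maze, the number of steps is nearly linear in the size of the environment.

## References

(Agarwal *et al.*, 2020) A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*, 2020.

(Auer *et al.*, 2002) P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

(Bourel *et al.*, 2020) H. Bourel, O.-A. Maillard, and M. S. Talebi. Tightening exploration in upper confidence reinforcement learning. In *ICML*, 2020.

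(Brafman and Tennenholtz, 2002) R. I. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

(Cai *et al.*, 2022) H. Cai, T. Ma, and S. S. Du. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. arXiv:2205.10729, 2022.

(Chen *et al.*, 2021) L. Chen, M. Jafarnia-Jahromi, R. Jain, and H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. In *NeurIPS*, 2021.

(Dwork *et al.*, 2010) C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

(Feige, 2006) U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35, 2006.

(Jaksch *et al.*, 2010) T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

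(Kearns and Singh, 2002) M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

(Koenig and Simmons, 1993) S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *AAAI*, 1993.

(Korf, 1990) R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.

(Rosenkrantz *et al.*, 1977) D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6, 1977.

(Tarbouriech *et al.*, 2021) J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. In *NeurIPS*, 2021.

(Thrun, 1992) S. B. Thrun. Efficient exploration in reinforcement learning. Technical Report CMU-CS-92-102, Carnegie Mellon University, 1992.

(Thrun and Möller, 1992) S. B. Thrun and K. Möller. Active exploration in dynamic environments. In *Advances in Neural Information Processing Systems 4*, 1992.

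(Tuynman *et al.*, 2024) A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.

(Whitehead, 1991) S. D. Whitehead. A study of cooperative mechanisms for faster reinforcement learning. Technical Report 365, University of Rochester, 1991.

(Zamir *et al.*, 2026) G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

(Zhang *et al.*, 2020) Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*, 2020.

## Appendix: The complexity of learning in invertible environments

We analyze the first $T$ actions of the rule and show that it stops before using them all. After the last search step, $F_t$ is extended as a constant sequence. We imagine the successive outcomes of each pair as drawn in advance, so that $\hat P_e$ is defined for every pair from the start.

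We use one form of the Azuma–Hoeffding inequality. Suppose each $f_t$ is $b$-smooth and is determined before the outcome of step $t$. For a fixed interval $J$ of steps, except with probability $2e^{-\ell}$,

$$\Big|\sum_{t\in J}\big(f_t(s'_t)-P_tf_t\big)\Big|\le\sqrt{2b^2|J|\ell}\le\frac{|J|}4+2b^2\ell.\tag{3}$$

We require (3) for all intervals and for each sequence to which it is applied below. Formally, a function that is not $b$-smooth is replaced by 0. When the other concentration events hold, no replacement occurs.

The proof uses fewer than $T^7$ concentration events, each failing with probability at most $2e^{-\ell}\le2T^{-20}$. They all hold with probability at least $1-\delta$, and Lemmata 2 to 7 are asserted on this event.

**Lemma 1:** *Let $b\ge0$. If $f(s)\le b+P_{s,a}f$ for all pairs, then $f(s)-f(x)\le bD(s,x)$ for all $s,x$. In particular $f$ is $br$-smooth.*

**Proof:** Follow an optimal policy from $s$ to $x$. The value of $f$ plus $b$ times the elapsed time is a submartingale with bounded increments, and optional stopping gives the inequality. For smoothness, apply it in both directions of a transition. □

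### Complexity of the search mode

**Lemma 2:** *Suppose step $t$ uses $I$, with $N$ outcomes available. Let $\mu$ and $\sigma^2$ be the mean and variance of $W_I$ under $P_t$. The estimate $\hat\mu$ of Section 5.2 satisfies*

$$0\le\mu-\hat\mu\le\frac{\kappa\mu}{N+1}+8\sigma\sqrt{\frac\kappa{N+1}}.$$

*Consequently $B_t\le P_tF_t$, and every $F_t$ is consistent and $r$-smooth.*

**Proof:** Fix the pair, $I$ and $N$, and condition on the history up to the end of $I$. This fixes $W_I$. The subsequent outcomes of the pair at search steps, padded with independent draws if necessary, are independent samples. The case $h=0$ is trivial, so let $h\ge1$ and let $S$ be the sum of one pile.

Feige (2006) proved that a sum of independent nonnegative variables, each of mean at most 1, is below its expectation plus 1 with probability at least $1/13$. Hence $S\le(h+1)\mu$ with probability at least $1/13$. By Chebyshev's inequality, $S<h\mu-8\sigma\sqrt h$ with probability at most $1/64$.

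By Hoeffding's inequality, except with probability $2e^{-\ell}$, at least $\kappa/26$ piles are of the first kind and fewer than $\kappa/26$ are of the second. Then

$$\mu\ \ge\ \hat\mu\ \ge\ \mu-\frac\mu{h+1}-\frac{8\sigma}{\sqrt{h+1}},$$

and $h+1\ge(N+1)/\kappa$.

Summing over the intervals gives $B_t\le P_tF_t$. Since counters never decrease, (1) preserves $Q_t(e)\le1+P_eF_t$ for all $e$. So $F_t$ is consistent, and Lemma 1 applies. □

Let $\Delta_t=P_tF_t-B_t\ge0$, with $\Delta_t=0$ at sampling steps. The next Lemma shows that these errors consume only a fraction of the progress made by the counters.

**Lemma 3:** *Take any family of disjoint intervals $J$ of search steps, each inside a run, and put $Z=\sum_J(|J|+H)$. Then*

$$\sum_J\sum_{t\in J}\Delta_t\le\frac Z4+O(ndH\ell^8).$$

**Proof:** Call the steps in these intervals *selected*. Fix a level $j$. The dyadic intervals of length $2^j$ in $[0,T)$ are called *blocks*. Let $\nu(e,I)$ be the number of selected steps that execute $e$ and use the block $I$. Let $\sigma(e,I)$ be the standard deviation of $W_I$ under $P_e$.

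The steps counted by $\nu(e,I)$ have distinct values of $N$, and $\sum_IP_eW_I\le2H$. By Lemma 2, the contribution of level $j$ is at most

$$O(ndH\ell^2)+16\sqrt\kappa\sum_{e,I}\sigma(e,I)\sqrt{\nu(e,I)}.\tag{4}$$

*Splitting the variance.* For each power of two $M$ with $1/T\le M\le H$, define

$$\varphi_M(x)=2\int_M^{2M}(x-y)_+\,dy,\qquad v_{e,M}(W)=P_e\varphi_M(W)-\varphi_M(P_eW)\ge0.$$

The function $\varphi_M$ is convex, nondecreasing and $2M$-Lipschitz, and it vanishes for $x\le M$. On $[0,2H]$ we have $x^2=2\int_0^{2H}(x-y)_+dy$. For $W\ge0$ and $y\ge0$ we have $P_e(W-y)_+-(P_eW-y)_+\le y$, so the range $y<1/T$ contributes at most $T^{-2}$ to the variance. Hence

$$\sigma(e,I)\le\frac1T+\sum_M\sqrt{v_{e,M}(W_I)}.\tag{5}$$

*A bound along the trajectory.* Fix $M$ and $i$ with $j<i\le\log_2T$. Put

$$X_t=F_{t_j}-F_{t_i},\qquad\psi=\varphi_M/(2M),\qquad G_t=\psi(X_t)+F_{t_i}.$$

Consistency of $F_{t_j}$ gives $X_t(s_t)-P_tX_t\le1+P_tF_{t_i}-F_{t_i}(s_t)$. The right side is nonnegative by consistency of $F_{t_i}$. As $\psi$ is nondecreasing and 1-Lipschitz, the right side also bounds $\psi(X_t(s_t))-\psi(P_tX_t)$. Therefore

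$$v_{e_t,M}(X_t)\le2M\,\big(1+P_tG_t-G_t(s_t)\big).$$

The map $(x,y)\mapsto\psi(x-y)+y$ is nondecreasing in both arguments and commutes with adding a common constant. So $G_t$ is $r$-smooth, is nondecreasing in $t$, and takes values in $[0,2H]$. Inside a run $G_t(s'_t)\le G_{t+1}(s_{t+1})$, which gives $\sum_{t\in J}(G_t(s'_t)-G_t(s_t))\le2H$. Applying (3) to $G_t$ on each $J$, we obtain

$$\sum_{t\text{ selected}}v_{e_t,M}(F_{t_j}-F_{t_i})\le6MZ.\tag{6}$$

*Grouping the blocks.* Fix $e$ and $M$. Call a dyadic interval $A$ *light* if $P_eW_A\le M$. The *group* of a block is the largest light dyadic interval in $[0,T)$ containing it, or the block itself if the block is not light. The groups partition $[0,T)$.

Each level has at most $2H/M$ intervals that are not light, and every group other than $[0,T)$ is a child of such an interval. So there are at most $\ell H/M$ groups.

Write $v(e,I)=v_{e,M}(W_I)$. Let $w(e,I)$ be the sum of $v(e,I')$ over the blocks $I'$ in the group of $I$, up to and including $I$. Since $w\le4MH$, the sum of $v/(M+w)$ over one group is at most $\ln(1+4H)\le\ell$. Thus

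$$\sum_{e,I}\frac{v(e,I)}{M+w(e,I)}\le\frac{ndH\ell^2}M.\tag{7}$$

We claim that if step $t$ uses $I$, then $w(e,I)\le v_{e,M}(F_{t_j}-F_{t_i})$ for some $i>j$. If the group is $I$ itself, take $i=j+1$.

Otherwise the group is light and has length $2^i$ with $i>j$. It contains the parent of $I$, hence $t$, so it starts at $t_i$. The increments $W_{I'}$ counted in $w(e,I)$ add up to $F_{t_j}-F_{t_i}$. All their means, and the mean of their sum, are at most $M$, where $\varphi_M$ vanishes. The claim follows because a convex function vanishing at 0 is superadditive on $[0,\infty)$.

Summing (6) over $i$ now gives

$$\sum_{e,I}\nu(e,I)\,\big(M+w(e,I)\big)\le7\ell MZ.\tag{8}$$

*Summation.* By (7), (8) and the Cauchy–Schwarz inequality, $\sum_{e,I}\sqrt{\nu v}\le\sqrt{7\ell^3ndHZ}$. The term $1/T$ in (5) contributes at most 1 to the sum in (4). There are at most $\ell$ values of $M$ and at most $\ell$ levels. The total is therefore

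$$O(ndH\ell^3)+O\big(\ell^4\sqrt{ndHZ}\big)\le Z/4+O(ndH\ell^8).\qquad\square$$

**Lemma 4:** *The rule performs at most $4rndm+O(ndH\ell^8)$ search steps and starts $O(ndH\ell^8)$ hops.*

**Proof:** Put $q_t=(1+B_t-Q_t(e_t))_+$, with $q_t=0$ at sampling steps. Update (1) raises $Q(e_t)$ by $q_t$, unless the ceiling is reached. In that case at most 1 is lost, and the pair is never chosen in search mode again. So $\sum_tq_t\le3ndH$.

Let $\chi_t$ be 1 at sampling steps and 0 otherwise. At the other steps $Q_t(e_t)=F_t(s_t)$, and at sampling steps we use smoothness. In both cases

$$1+P_tF_t-F_t(s_t)\le q_t+\Delta_t+2r\chi_t.$$

Sum this over an interval $J=[u,v)$ inside a run. Apply (3) to $F_t$, and telescope using $F_{t+1}\le F_t+q_t$:

$$\tfrac34|J|+F_v(s'_{v-1})-F_u(s_u)\le\sum_{t\in J}(2q_t+\Delta_t+2r\chi_t)+2r^2\ell.\tag{9}$$

*Tails.* Let $J_1,\dots,J_k$ be the tails of the completed runs, and $Z=\sum_i(|J_i|+H)$. In a tail the counter difference in (9) exceeds $H$, and only the first step can be a sampling step. Since $2r+2r^2\ell\le H/4$, inequality (9) and Lemma 3 give $\frac34Z\le\frac14Z+O(ndH\ell^8)$. Hence

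$$\sum_i|J_i|+kH=O(ndH\ell^8).\tag{10}$$

*Whole runs.* There are at most $k+1$ runs, and in each the counter difference is at least $-H$. There are at most $ndm$ sampling steps. If $N_1$ is the number of search steps, then (9), Lemma 3 and (10) give

$$\tfrac34N_1\le\tfrac14N_1+2rndm+O(ndH\ell^8).$$

*Hops.* By (10), retracing the tails takes $O(ndH\ell^8)$ hops. Let $x_i$ be the first state of the $i$-th tail, and let $\lambda_i$ be the length of the tree part of the following route, if there is one.

We claim that for $i'>i$ the distance between $x_i$ and $x_{i'}$ in the final tree is at least $\lambda_i$. Consider the end of run $i$. The state $x_{i'}$ is live then, because it is live later. If it has already been visited, the claim follows from the choice of the route. If not, the tree path from $x_i$ to $x_{i'}$ contains a visited state adjacent to an unvisited one. That state has counter at most $r$, so it is live, and the claim follows again.

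The states $x_i$ with $\lambda_i\ge\lambda$ are therefore pairwise at distance at least $\lambda$. The tree has a closed tour of length below $2n$, so for $1\le\lambda\le n$ there are at most $2n/\lambda$ of them. Summing over $\lambda$ gives $\sum_i\lambda_i\le2n(1+\ln n)$. □

### Complexity of the travel mode

An action may have far more than $m$ successors, so $\hat P_e$ need not be close to $P_e$. We show that it is accurate on the functions that matter.

**Lemma 5:** *For each of the $n$ goal tasks and one further fixed task, for all $\theta\le T$ and all pairs $e$,*

$$|(\hat P_e-P_e)V_\theta|\le\varepsilon/4,$$

*and $V_\theta$ is $2r$-smooth.*

**Proof:** Fix the task. For a state $s$ and $u\ge0$, let $V_\theta^{s,u}$ be the largest solution of (2), with $K$ the whole state space, after the constraints of the actions at $s$ are replaced by $V(s)\le u$. It has three properties.

1. It is independent of the outcomes recorded at $s$.
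2. It changes by at most $\omega$ in the maximum norm when $\theta$ or $u$ changes by $\omega$, and the same holds for $V_\theta$. Indeed, subtracting $\omega$ from a solution preserves the action constraints.
3. It equals $V_\theta$ when $u=V_\theta(s)$. Indeed, $V_\theta$ solves the modified system, so $V_\theta^{s,u}\ge V_\theta$. Hence $V_\theta^{s,u}(s)\le u\le c(s,a)+\gamma\hat P_{s,a}V_\theta^{s,u}$, and $V_\theta^{s,u}$ solves the original system.

Let $\omega=\varepsilon/32$, and let $\theta$ and $u$ range over the multiples of $\omega$ in $[0,T]$. By property 1 and Hoeffding's inequality, we may assume that whenever $V_\theta^{s,u}$ is $3r$-smooth,

$$|(\hat P_{s,a}-P_{s,a})V_\theta^{s,u}|\le\varepsilon/8.$$

Each of these events fails with probability at most $2\exp(-m\varepsilon^2/(1152r^2))\le2e^{-\ell}$.

We now raise $\theta$ along the grid, starting from $V_0=0$. Suppose $V_\theta$ is $2r$-smooth, and let $\theta\le\theta'\le\theta+\omega$. Given $s$, round $V_\theta(s)$ down to a grid value $u$. Then $V_\theta^{s,u}$ is within $\omega$ of $V_\theta$, so it is $3r$-smooth. It is also within $2\omega$ of $V_{\theta'}$. Therefore

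$$|(\hat P_{s,a}-P_{s,a})V_{\theta'}|\le\varepsilon/8+4\omega=\varepsilon/4.$$

By (2), $V_{\theta'}(s)\le1+\varepsilon/4+P_{s,a}V_{\theta'}$ for all pairs. By Lemma 1, $V_{\theta'}$ is $2r$-smooth, which completes the induction. □

The set of known states depends on the recorded outcomes, so Lemma 5 does not apply directly to the plan used for a hop. The next Lemma handles all sets $K$ at once.

**Lemma 6:** *For the goal task of any state $x$ and any set $K$, let $U=V_{\theta_0}$ and $U'=V_{\theta_0,K}$. If $D(s,z)\ge H/2$ for all $z\notin K$, then $U(s)\le U'(s)\le U(s)+1/4$.*

**Proof:** We have $U'\ge U$ because $U'$ has fewer constraints. Each $D(\cdot,z)$ is a fixed $r$-smooth function, so by Hoeffding's inequality we may assume $|(\hat P_e-P_e)D(\cdot,z)|\le1$ for all $e$ and $z$.

Starting from $s$, run the chain with transitions $\hat P$ and greedy actions for $U$. Stop at $x$, at a state with $U=\theta_0$, or outside $K$. Before stopping, $U$ falls by 1 per step in expectation, so the chain stops almost surely.

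By (2), $U'-U$ is a submartingale until the chain stops. It vanishes at stopping states of the first two kinds and never exceeds $\theta_0$. Hence

$$U'(s)-U(s)\le\theta_0\sum_{z\notin K}\Pr[\text{the chain stops at }z].$$

Fix $z\notin K$ and put $Y=3U-D(\cdot,z)$. Its increments lie in $[-7r,7r]$, and before stopping their conditional mean is at most $-3+2=-1$. By Hoeffding's lemma, $\exp(Y/(25r^2))$ is a supermartingale.

Initially $Y\le3\theta_0-H/2\le-25r^2\ell$, whereas $Y(z)\ge0$. So the chain stops at $z$ with probability at most $e^{-\ell}$. Finally, $\theta_0ne^{-\ell}\le1/4$. □

**Lemma 7:** *If $p$ hops are started, the number of travel steps is at most $8rp+32r^2\ell$.*

**Proof:** Consider a step of a hop to $x$, taken from $s\ne x$ with action $a$. Define $U$ and $U'$ as in Lemma 6, with $K$ the set of known states.

The counter of $s$ is at least $H$, so every successor $s'$ of $s$ has counter at least $H-r$. Unknown states $z$ have counter 0. By Lemma 1, $D(s',z)\ge H/2$, so Lemma 6 applies to every successor. If $U(s)<\theta_0$, then Lemmata 5 and 6 give

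$$P_{s,a}U\le\hat P_{s,a}U'+\tfrac14\le\min_b\hat P_{s,b}U+\tfrac12=U(s)-\tfrac12.$$

Now condition on the first $m$ outcomes of all pairs. This fixes $U$ for every target. Travel steps occur only at known states, so their outcomes are fresh draws under this conditioning. Thus (3) holds with $b=2r$ for the sequence of travel steps, using at each step the function $U$ of its target.

A hop starts at its target or at a state joined to it by a transition, where $U\le2r$. By induction, after $i$ steps of the hop,

$$U\le2r-i/2+i/4+8r^2\ell<\theta_0.$$

So the drift bound holds at every travel step. During each hop, whether completed or not, $U$ changes by at least $-2r$. Applying (3) to all $N_2$ travel steps gives $-2rp\le-N_2/4+8r^2\ell$. □

### Complexity of reinforcement learning and of the first trial

**Proof of Theorem 2:** By Lemmata 4 and 7, the number of actions is

$$O(rndm+rndH\ell^8)=O\big(ndr^3(\ell/\varepsilon^2+\ell^9)\big).$$

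For large $C_0$ this is less than $T$, so the rule has stopped. At that point no visited state is live. If some state were unvisited, ergodicity would give a transition from a visited state to an unvisited one, and the visited one would be live by smoothness. Thus all counters are positive and all states are known.

(a) For the goal $g$, let $V=V_T$ and let $\pi_g$ be greedy. Lemmata 5 and 1 give $V\le(1+\varepsilon/4)D(\cdot,g)\le2nr<T$, so the bound $T$ in (2) is not attained. Under $\pi_g$, the function $V$ therefore falls by at least $1-\varepsilon/4$ per step in true expectation until $g$ is reached. The expected time from $s$ is at most

$$\frac{1+\varepsilon/4}{1-\varepsilon/4}\,D(s,g)\le(1+\varepsilon)D(s,g).$$

(b) Use the task with no goal, costs $c=1-R$ and factor $\gamma'=\min\{\gamma,1-1/T\}$. Let $V=V_T$ and let $\pi$ be greedy. Since $V\le1/(1-\gamma')\le T$, we have $V(s)=\min_a(c(s,a)+\gamma'\hat P_{s,a}V)$.

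Put $b=(\gamma-\gamma')\min V$. By smoothness, $\max V-\min V\le2nr$, so $(\gamma-\gamma')P_eV$ lies in $[b,b+2nr/T]$. Lemma 5 gives

$$c(s,a)+\gamma P_{s,a}V\ge V(s)+b-\varepsilon/4\quad\text{for all }a,$$

$$c(s,\pi(s))+\gamma P_{s,\pi(s)}V\le V(s)+b+\varepsilon/4+2nr/T.$$

Take expectations along a trajectory and sum with weights $(1-\gamma)\gamma^t$, or take long-run averages if $\gamma=1$. The first inequality bounds the normalized cost of every policy from below, and the second bounds that of $\pi$ from above. The two bounds differ by $\varepsilon/2+2nr/T\le\varepsilon$. □

**Proof of Theorem 1:** For $r'=1,2,4,\dots$, run the rule afresh from the current state with parameters $r'$ and $\varepsilon=1$. Cut each attempt off at the bound of Theorem 2 for $r'$. The first attempt with $r'\ge r$ executes every pair with probability at least $1-\delta$. The bounds grow geometrically, so their sum is of the order of the last one. □

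### Complexity of learning to reach all goals: the lower bound

We construct environments in which informative actions use up height, and regaining one unit of height takes order $r$ steps. Let $\rho=\lfloor r/2\rfloor\ge24$, $\beta=12\varepsilon\le1/2$ and $k=d-5$.

A *room* consists of the cells $(x,y)$ with $0\le x\le4\rho$ and $0\le y\le\rho^2$. Its *corner* is $(0,0)$. A cell is *inner* if $0<x<4\rho$ and $y\ge1$. There are $\lfloor n/(10\rho^3)\rfloor\ge1$ rooms, arranged in a row. Together they have at most $n$ cells, of which $n'\ge n/7$ are inner. The agent starts at a corner. The actions are as follows.

- Three *slow* actions move one cell left, right or up with probability $1/\rho$, if that cell exists. Otherwise the agent stays.
- Two actions lead from a corner to the corners of the adjacent rooms, if these exist. Otherwise they have no effect.
- There are $k$ *tests*. At an inner cell, a test leads to $(x-1,y-1)$ or $(x+1,y-1)$ with equal probability. The exception is one *secret* test per inner cell, which goes left with probability $(1+\beta/\rho)/2$. At other cells, a test moves straight down if $y\ge1$ and has no effect if $y=0$.

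Every transition can be reproduced and undone in at most $2\rho$ expected steps. For example, an outcome of a test at an inner cell is reproduced in $1+\rho$ expected steps, by a fair test followed if necessary by two sideways moves. It is undone by one upward and one sideways move. An upward move is undone by a test and at most one sideways move. So the environment is $r$-invertible.

**Lemma 8:** *A $(1+\varepsilon)$-optimal policy for the corner of a room chooses the secret test in at least a fraction $\alpha=1/3600$ of the inner cells of that room.*

**Proof:** *The policy uses secret tests often.* Start at $(2\rho,\rho^2)$, where the potential $\rho x+y$ equals $3\rho^2$. A secret test lowers the potential by $1+\beta$ in expectation. Every other action lowers it by at most 1.

Consider playing secret tests until a cell that is not inner is reached, then going left, and then going down. Over $\rho^2$ secret tests the horizontal drift is at most $\rho/2$. By Kolmogorov's inequality, they reach a side wall with probability at most $4/9$. So at least $\rho^2/2$ secret tests are played in expectation. All later steps lower the potential by exactly 1 in expectation. The optimal time is therefore at most $3\rho^2-\beta\rho^2/2$.

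A $(1+\varepsilon)$-optimal policy thus takes at most $3\rho^2-\beta\rho^2/4$ expected steps. By the potential argument, it plays at least $\rho^2/4$ secret tests in expectation. It makes at most $3\rho$ successful slow moves in expectation.

Every row $y\ge1$ has a first descent, and the number of other descents equals the number of upward moves. Let $\xi_y$ be the column of the first descent from row $y$, and put $p(x,y)=\Pr[\xi_y=x]$. If $A$ is the set of inner cells at which the policy chooses the secret test, then

$$\sum_{(x,y)\in A}p(x,y)\ge\rho^2/4-3\rho\ge\rho^2/8.\tag{11}$$

*These tests cannot be concentrated on few cells.* Let $\xi_0$ be the column of the first arrival in row 0. Write $\xi_{y-1}=\xi_y+\eta_y+\zeta_y$, where $\eta_y$ is the horizontal displacement in the first descent from row $y$. The sum $\sum_y|\zeta_y|$ is at most the number of sideways moves plus the number of other descents. Hence $E\sum_y|\zeta_y|\le3\rho$.

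Take an independent copy $\xi'$ of the process. The conditional means of $\eta_y$ and $\eta'_y$ lie in $[-\beta/\rho,0]$. If both copies descend from the same inner cell, the conditional mean of $|\eta_y-\eta'_y|$ is at least $3/4$. Therefore

$$E|\xi_{y-1}-\xi'_{y-1}|\ge E|\xi_y-\xi'_y|-\frac\beta\rho-2E|\zeta_y|+\frac34\sum_{0<x<4\rho}p(x,y)^2.$$

Summing over $y$ gives $\frac34\sum p^2\le4\rho+\beta\rho+6\rho$, where the sum runs over the inner cells. So $\sum p^2\le14\rho$. By (11) and the Cauchy–Schwarz inequality, $|A|\ge\rho^3/896$. The room has fewer than $4\rho^3$ inner cells. □

**Proof of Theorem 3:** Draw the secrets independently and uniformly, and cut the learner off after $N$ steps. Its *guess* at an inner cell is the action chosen there by its policy for the corner of that room. If there is no output, the guess is arbitrary. By Lemma 8, the expected number of correct guesses is at least $\alpha n'/2$.

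Let $N_s$ be the number of tests executed at the inner cell $s$. Each of them uses up one unit of height, so $E\sum_sN_s\le N/\rho$. For any $M>0$, the expected number of cells with $N_s>M$ is therefore at most $N/(\rho M)$.

Fix $s$ and the secrets of all other cells. Let $\Pr_j$ be the law of the interaction when the secret at $s$ is $j$, and $\Pr_0$ the law when all tests at $s$ are fair. Stop the interaction just before $N_s$ would exceed $M$. The event $\mathcal E_j$ that $N_s\le M$ and the guess at $s$ is $j$ is determined by the stopped interaction.

Let $M_j$ be the expected number of uses of test $j$ at $s$ in the stopped interaction under $\Pr_0$. Then $\sum_jM_j\le M$, and the relative entropy of $\Pr_0$ with respect to $\Pr_j$ is at most $M_j\beta^2/\rho^2$. The events $\mathcal E_j$ are disjoint, so Pinsker's inequality gives

$$\frac1k\sum_j\Pr\nolimits_j[\mathcal E_j]\le\frac1k+\frac\beta\rho\sqrt{\frac Mk}.$$

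Choose $C$ so large that $k\ge8/\alpha$, and put $M=k\alpha^2\rho^2/(64\beta^2)$. The right side is then at most $\alpha/4$. Counting correct guesses gives $\alpha n'/2\le\alpha n'/4+N/(\rho M)$, and hence

$$N\ge\frac{\alpha^3n'k\rho^3}{256\,\beta^2}=\Omega\!\left(\frac{ndr^3}{\varepsilon^2}\right).\qquad\square$$
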